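# ADAPTIVE ESTIMATION OF SMOOTH AND MONOTONE DENSITIES BY CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

We consider the estimation of a density on $[0,1]^d$ with a known upper bound and unknown smoothness. From least semiconcave majorants we build a mapping from distributions to densities which, like Grenander's, is a contraction in every $L^p$ norm and in the Hellinger, Kullback–Leibler and all other Csiszár divergences. Applied to the empirical distribution, it attains the minimax $L^1$ rate $n^{-s/(2s+d)}$, without logarithms, simultaneously for all orders of smoothness $d/(d+2)\le s\le 2$. For $d=1$ it attains the rate $n^{-2/5}$ for piecewise convex or concave densities, jumps allowed, and it yields a contractive monotone estimator with the same bounds at monotone densities. The limit $s\le 2$ cannot be moved: no $L^1$ contraction, linear or not, converges faster than $n^{-2/(d+4)}$ uniformly over a certain family of analytic densities with $2d$ parameters.

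*Key words and phrases.* Adaptive estimation, contractions, least semiconcave majorants, monotone densities, $L^1$ error bounds.

## 1. Introduction

We ask whether a density estimator can let the data determine the amount of smoothing and still be a contraction. For bounded densities on a cube we show that it can, at the price of a constant factor in the $L^1$ risk. We also determine how much smoothness a contraction is able to use.

Let $X_1,\dots,X_n$ be iid with density $f_o$ and empirical distribution $F_n$. For a distribution on $(0,\infty)$, let lcm denote the derivative of its least concave majorant, so that $\operatorname{lcm}(F_n)$ is the estimator of Grenander (1956). Eggermont and LaRiccia (2000) proved that

$$\mathbb J\big(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi)\big)\le \mathbb J(\varphi,\psi),\qquad\text{where }\ \mathbb J(\varphi,\psi)=\int J\big(\varphi(x),\psi(x)\big)\,dx, \tag{1.1}$$

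for a class of functions $J$ covering the $L^p$, Hellinger, Kullback–Leibler and Pearson distances. Convolution with a nonnegative kernel has the same property. Their maximum smoothed likelihood estimator, which is lcm applied to a kernel estimator, is therefore a contraction of the data as long as the bandwidth $h$ is fixed. This has useful consequences. Altering $k$ observations moves the estimate by at most $2k/n$ in $L^1$, the $L^1$ error is concentrated on the scale $n^{-1/2}$, and errors in the input are never amplified.

Neither estimator adapts to smoothness. Grenander's converges at the rate $n^{-1/3}$ for strictly decreasing densities, however smooth; see Groeneboom, Hooghiemstra and Lopuhaä (1999). The smoothed estimator attains $n^{-2/5}$, but needs $h\asymp n^{-1/5}$ for this, whereas rough densities call for $h\asymp n^{-1/3}$. How best to choose $h$ is left open by Eggermont and LaRiccia (2000). If $h$ is selected from the data, then (1.1) controls only the last step of the procedure, and the estimator as a whole need not even be continuous. Moreover, a single jump in $f_o$ reduces their error bound to $n^{-1/3}$ at best, whatever the value of $h$.

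Our approach is to smooth at every scale, while limiting the mass that each smoothing step may move. Let $A$ be a nonnegative linear smoother which preserves constants and integrals, and let $r>0$. Given a function $g$, let $u$ be its least majorant satisfying $Au-u\le r$. Since $A-I$ acts like a Laplacian, we call $u$ the least semiconcave majorant. Put

$$Rg=g+Au-u=\min(Au,\ g+r). \tag{1.2}$$

The first expression shows that $R$ preserves mass, and the second that it preserves order. If $Ag-g\le r$ everywhere, then $Rg=Ag$, and in any case $\|Rg-g\|_1\le 2r$. We apply such steps and their mirror images from fine scales to coarse ones, with $r$ proportional to the noise level at each scale. This leads to a mapping $T$ with

$$\mathbb J(T\varphi,T\psi)\le \mathbb J(\varphi,\psi) \tag{1.3}$$

for all convex submodular $J$. The main result is that $f^n=TF_n$ satisfies

$$\mathbb E\|f^n-f_o\|_1\le C\inf_{h_*\le h\le1}\Big\{K(f_o,h)+\Big(\frac{B}{nh^d}\Big)^{1/2}\Big\} \tag{1.4}$$

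for every $n$ and every density $f_o\le B$ on $[0,1]^d$. Here $K(f_o,h)$ is the usual bound on the bias of second order smoothing with bandwidth $h$, and $h_*=n^{-3/5}$ when $d=1$. The mapping $T$ depends on $n$ and $B$, but not otherwise on $f_o$. It also adapts locally: for $d=1$ and $d=2$ it keeps the rate $n^{-2/(d+4)}$ for natural classes of densities with jumps.

The proof rests on two facts. The first is that $R$, though nonlinear, separates signal from noise:

$$\|R(\varphi+\xi)-\varphi-R\xi\|_1\le\|A\varphi-\varphi\|_1\qquad\text{for all bounded }\varphi,\ \xi. \tag{1.5}$$

The second is that the steps reduce pure Gaussian noise to the order $n^{-1/2}$. This is delicate because the limits $r$ contain no logarithmic factor. The noise exceeds them on a fixed fraction of the cube at every scale, and what is left over must be removed by later steps, which have smaller limits and act nonlocally. There is no independence to work with. Its place is taken by the contractivity itself, through Gaussian concentration.

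Finally, we show that every $L^1$ contraction has maximal risk at least $c\,n^{-2/(d+4)}$ over a fixed parametric family. Thus the rate $n^{-2/5}$ of the maximum smoothed likelihood estimator is the best that any contraction can guarantee for smooth monotone densities.

Section 2 relates these results to earlier work, and Section 3 contains the construction and the theorems. The contractivity and (1.5) are proved in Section 4, and the noise is treated in Section 5. The error bounds follow in Section 6 and the lower bound in Section 7.

## 2. Comparisons with other adaptive estimators

The rates in our upper bounds are the familiar minimax rates. What appears to be new is that a single contraction attains them. We discuss the closest methods in turn.

(a) Devroye and Lugosi (1997) select a bandwidth whose $L^1$ risk is asymptotically within a factor of 3 of the best one, for every density. Local selection rules are studied by Lepski, Mammen and Spokoiny (1997), Goldenshluger and Lepski (2014) and, for densities with irregular points, Duval and Schmisser (2024). Some of these methods allow unbounded supports and kernels of higher order, which we do not. They come with no inequality such as (1.3). We borrow from Lepski's method the principle that further smoothing should not move an estimate by more than its noise level.

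(b) Wavelet thresholding adapts over Besov classes up to logarithms; see Donoho, Johnstone, Kerkyacharian and Picard (1996). Soft thresholding is a contraction in $L^2$, but in general it preserves neither order nor positivity. By Theorem 3.4 below, no method that exploits more than two derivatives can be a contraction in $L^1$.

(c) Piecewise polynomial estimators attain optimal or nearly optimal $L^1$ rates for many univariate shape constraints; see Chan, Diakonikolas, Servedio and Sun (2014) and Acharya, Diakonikolas, Li and Schmidt (2017). Their guarantees bound the distance from the estimate to the true density, also under misspecification. In contrast, (1.3) compares the estimates from any two inputs.

(d) The contractivity of isotonic regression is studied further by Yang and Barber (2019), and the monotone rearrangement used by Fougères (1997) is a contraction as well. When applied to a kernel estimator, both leave the bandwidth to be chosen.

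(e) Chakraborty, Luo and Barber (2026) study minimax risks under stability constraints, for mean estimation and nonparametric regression. For nonnegative kernel estimators on the line, the barrier $n^{-2/5}$ in $L^1$ is due to Devroye and Penrod (1984). Theorem 3.4 is a minimax version for nonlinear estimators. Its proof starts from the trigonometric test functions of Korovkin's theorem, and the result resembles the order barrier for monotone difference schemes of Harten, Hyman and Lax (1976).

(f) The ingredients of the construction are classical. The majorant in (1.2) solves an obstacle problem, of the kind that describes the divisible sandpile; see Levine and Peres (2009). The link between order preservation and contractivity is due to Crandall and Tartar (1980). The proof of (1.5) follows the $L^1$ method of Brezis and Strauss (1973). The last step, (3.7) below, is the extension of a set function by level sets, as in Lovász (1983).

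## 3. Assumptions and theorems

*The estimator.* Let $Q=[0,1]^d$. Integrals and norms are over $Q$, and $C$ denotes constants depending only on $d$, unless stated otherwise. Fix $n\ge1$ and $B\ge1$.

For $j\ge0$, divide $Q$ into cubes of side $h_j=2^{-j}$, the *cells* of level $j$. Let $\Pi_j\mu$ be the histogram of a measure or function $\mu$ on these cells. The *nodes* of level $j$ are the indices $i\in\{0,\dots,2^j\}^d$, identified with the vertices $h_ji$ of the cells. To each node belongs the hat function

$$a_i(x)=\prod_{l=1}^d\big(1-|x_l/h_j-i_l|\big)_+,\qquad w_i=\int a_i .$$

The $a_i$ sum to one, $w_i\ge 2^{-d}h_j^d$, and the support $\omega_i$ of $a_i$ in $Q$ has measure $2^dw_i$. Define

$$A_jg=\sum_i[g]_i\,a_i,\qquad [g]_i=\frac1{w_i}\int a_i\,g. \tag{3.1}$$

The operator $A_j$ has a symmetric nonnegative kernel and preserves constants and integrals.

Let $g$ be bounded and measurable, and let $r>0$. The functions $u_0=g$, $u_{k+1}=\max(g,A_ju_k-r)$ increase and are bounded by $\sup g$. Their limit $u$ is the least semiconcave majorant of $g$, and it satisfies

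$$u=\max(g,\ A_ju-r). \tag{3.2}$$

Set

$$R^+_{j,r}\,g=g+A_ju-u=\min(A_ju,\ g+r),\qquad R^-_{j,r}\,g=-R^+_{j,r}(-g). \tag{3.3}$$

The noise level and the limit at level $j$ are

$$\sigma_j=\Big(\frac{B}{nh_j^d}\Big)^{1/2},\qquad r_j=\lambda\sigma_j, \tag{3.4}$$

where $\lambda$ depends only on $d$ and is fixed in Lemma 5.3. One stage of the procedure is

$$G_j=\tfrac12\big(R^-_{j,2r_j}R^+_{j,r_j}+R^+_{j,2r_j}R^-_{j,r_j}\big). \tag{3.5}$$

Note that $G_j(-g)=-G_jg$. Let $h_*=n^{-(d+2)/(d(d+4))}$, and let $m$ be the largest integer with $h_m\ge h_*$. The *cascade* is

$$\mathscr G=G_0\,G_1\cdots G_m\,A_m\Pi_m. \tag{3.6}$$

Finally, let $m'$ be the smallest integer with $2^{m'd}\ge n^2$. Then $m'\ge m$, and one observation contributes the height $H=2^{m'd}/n$ to the histogram of level $m'$. For a finite measure $\mu$ on $Q$, define

$$T\mu=\frac1H\int_0^\infty \mathscr G\big(H\,\mathbb 1\{\Pi_{m'}\mu>y\}\big)\,dy,\qquad f^n=TF_n. \tag{3.7}$$

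If no two observations share a cell of level $m'$, then $f^n=\mathscr GF_n$. The cascade is already a contraction in every $L^p$ norm, and the purpose of (3.7) is to extend this to the other distances.

*Contractivity.* We consider functions $J:[0,\infty)^2\to[0,\infty]$ such that

$$J\text{ is convex and lower semicontinuous, and finite on }(0,\infty)^2, \tag{3.8}$$

$$J(x,y)+J(x',y')\le J(x,y')+J(x',y)\qquad\text{for }0<x\le x',\ \ 0<y\le y'. \tag{3.9}$$

Apart from the behavior on the boundary, these are the conditions of Eggermont and LaRiccia (2000). They hold for $|x-y|^p$ with $p\ge1$. They also hold for the Csiszár divergences $J(x,y)=y\,\Phi(x/y)$, with $\Phi$ convex and nonnegative, extended to the boundary by lower semicontinuity. When $J$ is homogeneous of degree one, as these divergences are, $\mathbb J(\mu,\nu)$ is defined for all finite measures by taking densities with respect to a dominating measure.

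**THEOREM 3.1 (Contractivity).** (a) *For every finite measure $\mu$, the function $T\mu$ is nonnegative and has the same mass as $\mu$. If $\mu\le\nu$, then $T\mu\le T\nu$.*

(b) *If $J$ satisfies (3.8) and (3.9), then for all nonnegative $\varphi,\psi\in L^1(Q)$,*

$$\mathbb J(T\varphi,T\psi)\le\mathbb J(\varphi,\psi).$$

*If $J$ is also homogeneous of degree one, the inequality holds for all finite measures.*

The supremum norm is covered by letting $p\to\infty$. The choice $J(x,y)=|x-y|$ shows that $f^n$ has the following property:

$$\text{replacing one observation changes the estimate by at most }2/n\text{ in }L^1. \tag{3.10}$$

As in Devroye (1991), the bounded difference inequality then shows that $\|f^n-f_o\|_1$ deviates from its mean by more than $t$ with probability at most $2\exp(-nt^2/2)$. Also, a maximal coupling of the observations gives, for any two densities $p$ and $f$ on $Q$,

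$$\mathbb E_p\|f^n-p\|_1\le 2\|p-f\|_1+\mathbb E_f\|f^n-f\|_1 .$$

So the bounds below extend, with this extra term, to densities that satisfy their assumptions only approximately.

*Smooth densities.* The basic assumption is that

$$f_o\text{ is a density on }Q\text{ with }f_o\le B. \tag{3.11}$$

We measure smoothness by the $K$-functional

$$K(f,h)=\inf_{\varphi\in C^2(Q)}\big\{\|f-\varphi\|_1+h^2\|\varphi\|_{2,1}\big\},\qquad \|\varphi\|_{2,1}=\sum_{|\alpha|\le2}\|\partial^\alpha\varphi\|_1 .$$

**THEOREM 3.2 (Adaptation).** *Under (3.11), for every $n\ge1$,*

$$\mathbb E\|f^n-f_o\|_1\le C\inf_{h_*\le h\le1}\Big\{K(f_o,h)+\Big(\frac B{nh^d}\Big)^{1/2}\Big\}.$$

For discontinuous densities the estimator can do better than this bound. For $d=1$, let $\mathscr C_k$ consist of the functions $\varphi:[0,1]\to[0,B]$ for which $[0,1]$ splits into $k$ intervals, on the interior of each of which $\varphi$ is convex or concave. Jumps and unbounded derivatives are allowed.

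**THEOREM 3.3.** *Assume (3.11).*

(a) *If $d=1$, then for all $1\le k\le n^{1/3}$ and all $\varphi\in\mathscr C_k$,*

$$\mathbb E\|f^n-f_o\|_1\le 2\|f_o-\varphi\|_1+CB\,(k/n)^{2/5}.$$

(b) *Let $d=2$. Suppose that $f_o=f_1$ on $\{\psi>0\}$ and $f_o=f_2$ elsewhere, where $f_1,f_2,\psi\in C^2(Q)$ and $\nabla\psi\ne0$ on $\{\psi=0\}$. Then $\mathbb E\|f^n-f_o\|_1=O(n^{-1/3})$.*

*The limit for contractions.* Let $e_1,\dots,e_{2d}$ be the functions $\cos2\pi x_l$ and $\sin2\pi x_l$, $1\le l\le d$. Let $f_*$ be a density on $Q$, and suppose that for some $\tau>0$ and $0<\alpha<1$,

$$f_\theta=f_*+\sum_{l=1}^{2d}\theta_le_l\ \ge\ \alpha\qquad\text{for all }\theta\in[-\tau,\tau]^{2d}. \tag{3.12}$$

**THEOREM 3.4.** *There are $c>0$ and $n_o$, depending only on $d,\alpha,\tau$, such that for $n\ge n_o$ every estimator $\hat f$ with values in $L^1(Q)$ which satisfies (3.10) has*

$$\sup_{\theta\in[-\tau,\tau]^{2d}}\mathbb E_\theta\|\hat f-f_\theta\|_1\ge c\,n^{-2/(d+4)}.$$

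The theorem depends on the exact constant in (3.10). Given $\eta>0$, let $W$ be the wrapped Gaussian kernel with $W*e_l=e_l/(1+\eta)$. The estimator $f_*+(1+\eta)\,W*(dF_n-f_*)$ satisfies (3.10) with $2(1+\eta)/n$ in place of $2/n$, and has risk $O(n^{-1/2})$ on the family (3.12).

Now let $B>1$, and let $\mathscr F_s$ be the set of densities bounded by $B$ in a fixed ball of the Besov space $B^s_{1,\infty}(Q)$. For $s=2$ we use the Sobolev space $W^{2,1}(Q)$ instead. The ball is assumed to contain the uniform density in its interior.

**COROLLARY 3.1.** *For every $s\ge d/(d+2)$, the minimax $L^1$ risk over $\mathscr F_s$ among estimators satisfying (3.10) is of exact order*

$$n^{-\bar s/(2\bar s+d)},\qquad \bar s=\min(s,2).$$

*The estimator $f^n$ attains this order for all these $s$ simultaneously. For $s\le2$ it is the minimax order among all estimators.*

*Monotone densities.* For $d=1$, extend functions on $[0,1]$ by zero, and consider the estimator $\operatorname{lcm}(f^n)$.

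**COROLLARY 3.2.** *The mapping $\operatorname{lcm}\circ\,T$ takes distributions on $[0,1]$ to decreasing densities, and is a contraction in the $L^p$, Hellinger, Kullback–Leibler and Pearson distances. If $f_o$ is decreasing and satisfies (3.11), then $\operatorname{lcm}(f^n)$ obeys the bounds of Theorems 3.2 and 3.3(a). In particular its $L^1$ risk is at most $CBn^{-1/3}$, and it is $O(n^{-2/5})$ if $f_o\in W^{2,1}$ or $f_o\in\mathscr C_k$ for some $k$.*

With $f_*(x)=\frac32-x$ and small $\tau$, the densities (3.12) are analytic and strictly decreasing. So Theorem 3.4 applies within the monotone class.

The limitations of these results should be noted. The error bounds concern $L^1$ loss only, and Theorem 3.2 does not cover bandwidths below $h_*$. The bound $B$ must be supplied. Letting $B=B_n$ grow slowly covers all bounded densities, at the cost of an arbitrarily slowly growing factor. The value of $\lambda$ given by the proof is large, and we make no claim about small samples.

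## 4. The contractivity

Call a mapping $P$ on bounded measurable functions *Markovian* if it preserves order and integrals, $P0=0$, and $P(g+c)=Pg+c$ for constants $c$. It need not be linear. Compositions and averages of Markovian mappings are Markovian.

**LEMMA 4.1.** *The mappings $R^\pm_{j,r}$, $G_j$ and $\mathscr G$ are Markovian. Every Markovian mapping is a contraction in $L^p$, $1\le p\le\infty$. Moreover,*

$$\min(A_jg,\ g+r)\le R^+_{j,r}\,g\le g+r,\qquad |R^\pm_{j,r}\,g|\le|g|+A_j|g|+r. \tag{4.1}$$

PROOF. The iteration defining $u$ shows that $g\mapsto u$ preserves order, commutes with the addition of constants, and maps $0$ to $0$. The two expressions in (3.3) then show that $R^+_{j,r}$ is Markovian. So are $R^-_{j,r}$, $A_m$ and $\Pi_m$, and the first claim follows. Since $u\ge g$, (3.3) also gives (4.1).

Let $P$ be Markovian, let $c\in\mathbb R$, and put $v=\max(g,g'+c)$. Then $Pv$ dominates both $Pg$ and $Pg'+c$, so

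$$\int(Pg-Pg'-c)_+\le\int(Pv-Pg'-c)=\int(g-g'-c)_+ .$$

Add the same inequality with $g$ and $g'$ interchanged. The choice $c=0$ gives the case $p=1$. Integration against $c^{p-2}\,dc$ over $c>0$ gives $1<p<\infty$, and $p=\infty$ is the limit. □

PROOF OF THEOREM 3.1. For a union $E$ of cells of level $m'$, put $t_E=\mathscr G(H\mathbb 1_E)/H$. By Lemma 4.1,

$$t_\emptyset=0,\qquad t_Q=1,\qquad \int t_E=|E|,\qquad t_E\le t_{E'}\ \text{ if }E\subset E'. \tag{4.2}$$

With $p=\Pi_{m'}\mu$ we have $T\mu=\int_0^\infty t_{\{p>y\}}\,dy$, and (a) follows.

For (b), let $q=\Pi_{m'}\nu$. In both cases of the statement, Jensen's inequality on each cell gives $\mathbb J(p,q)\le\mathbb J(\mu,\nu)$. It remains to show that $\mathbb J(T\mu,T\nu)\le\mathbb J(p,q)$.

Suppose first that $J$ is finite, convex and satisfies (3.9) on the closed quadrant. On $Q\times(0,1)$ define

$$Y(x,z)=\int_0^\infty\mathbb 1\{z<t_{\{p>y\}}(x)\}\,dy,$$

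and define $Y'$ from $q$ in the same way. Then $T\mu(x)=\int_0^1Y(x,z)\,dz$. The function $y\mapsto t_{\{p>y\}}(x)$ is a decreasing, right continuous step function, so $\{Y>y\}=\{z<t_{\{p>y\}}(x)\}$. By (4.2), $Y$ has the same distribution as $p$, and likewise $Y'$ as $q$. Also,

$$|\{Y>y,\ Y'>y'\}|=\int\min\big(t_{\{p>y\}},t_{\{q>y'\}}\big)\ge\int t_{\{p>y,\ q>y'\}}=|\{p>y,\ q>y'\}|. \tag{4.3}$$

We now use the standard argument for rearrangement inequalities; see Lorentz (1953) and Cambanis, Simons and Stout (1976). Let $0=y_0<y_1<\dots<y_N$ include all values of $p$ and $q$. For $y,y'$ among these points,

$$J(y,y')=J(y,0)+J(0,y')-J(0,0)+\sum_{k,l<N}D_{kl}\,\mathbb 1\{y>y_k,\ y'>y_l\},$$

where $D_{kl}=J(y_{k+1},y_{l+1})-J(y_{k+1},y_l)-J(y_k,y_{l+1})+J(y_k,y_l)\le0$. Hence (4.3) gives $\iint J(Y,Y')\le\mathbb J(p,q)$. Jensen's inequality in $z$ gives $\mathbb J(T\mu,T\nu)\le\iint J(Y,Y')$.

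For general $J$, apply this to $J_\delta(x,y)=J\big((1-\delta)x+\delta,(1-\delta)y+\delta\big)$, $0<\delta<1$. By convexity, $J_\delta\le J+\delta J(1,1)$. Let $\delta\to0$, and use lower semicontinuity and Fatou's lemma. □

Next we prove (1.5), together with a local version.

**LEMMA 4.2.** *Let $R=R^\pm_{j,r}$ and $L=A_j-I$. For bounded $\varphi$ and $\xi$, put $\Delta=R(\varphi+\xi)-\varphi-R\xi$.*

(a) $\|\Delta\|_1\le\|L\varphi\|_1$.

(b) *If $\varphi^-\le\varphi\le\varphi^+$ are bounded and $\varphi^-=\varphi^+$ outside a set $\Omega$, then*

$$\|\Delta\|_1\le\|L\varphi^+\|_1+\|L\varphi^-\|_1+2\int_\Omega\big(r+|\xi|+A_j|\xi|\big).$$

PROOF. By symmetry we may take $R=R^+_{j,r}$.

(a) Let $u$ and $u'$ be the majorants of $\varphi+\xi$ and $\xi$, and put

$$D=u-\varphi-\xi\ge0,\qquad D'=u'-\xi\ge0,\qquad z=D-D'.$$

Then $\Delta=Lu-Lu'=L\varphi+Lz$. By (3.2), $Lu\le r$, with equality where $D>0$. The same holds for $u'$ and $D'$.

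Where $z>0$ we have $D>0$, so $Lu=r$ and $\Delta\ge0$. Where $\Delta>0$ we have $Lu'<r$, so $D'=0$ and $z\ge0$. Thus $\Delta$ and $z$ are both nonnegative on $E=\{\Delta>0\}\cup\{z>0\}$, and both are nonpositive off $E$. Therefore

$$\int\Delta_+=\int_EL\varphi+\int_EA_jz-\int z_+\le\int(L\varphi)_++\int A_j(z_+)-\int z_+=\int(L\varphi)_+ .$$

Since $\Delta$ and $L\varphi$ have integral zero, (a) follows.

(b) Let $\Delta'$ be defined like $\Delta$, with $\varphi^+$ in place of $\varphi$. Since $R$ preserves order, $\Delta\le\Delta'$ outside $\Omega$. Everywhere, by (4.1),

$$\Delta\le r+\xi-R\xi\le r+|\xi|+A_j|\xi|.$$

Now use $\|\Delta\|_1=2\int\Delta_+$ and, from (a), $2\int\Delta'_+=\|\Delta'\|_1\le\|L\varphi^+\|_1$. □

## 5. The cascade applied to noise

We first give a deterministic condition under which one stage produces a smooth output on a given cell. Then we show that for Gaussian noise the condition holds with high probability.

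Fix a level $j$ and drop it from the notation. Distances between nodes are measured in the maximum norm on the indices, and nodes at distance one are *adjacent*. For a set $S$ of nodes, write $\chi_S=\sum_{i\in S}a_i$ and $w(S)=\sum_{i\in S}w_i$.

**LEMMA 5.1.** *Let $u$ satisfy (3.2), and let $S$ be a connected component of $\{i:[u]_i>r\}$. Then $\int\chi_S\,g_+\ge r\,w(S)$.*

PROOF. Put $b_i=([u]_i-r)_+$. By (3.2), $u\le g_++\sum_kb_ka_k$. Multiply by $\chi_S$ and integrate, to get

$$\sum_{i\in S}w_i(b_i+r)\le\int\chi_S\,g_++\sum_kb_k\int a_k\chi_S .$$

If $k\notin S$ and $b_k>0$, then $k$ is not adjacent to $S$, so $\int a_k\chi_S=0$. If $k\in S$, then $\int a_k\chi_S\le w_k$. Thus the last sum is at most $\sum_{i\in S}w_ib_i$. □

Given a bounded function $\xi$ and $r=r_j$, call a nonempty connected set $S$ *heavy* if

$$\int\chi_S\big(|\xi|+A|\xi|\big)\ge r\,w(S). \tag{5.1}$$

A node is *good* if it belongs to no heavy set. A cell is *good* if all nodes within distance two of its vertices are good.

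**LEMMA 5.2.** *On every good cell, $G\xi=A\eta$, where $\eta=\frac12(R^+_r\xi+R^-_r\xi)$.*

PROOF. Let $v=R_r^+\xi$. Let $u$ be the majorant of $\xi$ with limit $r$, and $u'$ the majorant of $-v$ with limit $2r$. By (4.1), $(-v)_+\le|\xi|+A|\xi|$. Lemma 5.1, and the failure of (5.1) for singletons, show that at every good node,

$$[u]_i\le r,\qquad [u']_i\le 2r,\qquad [(-v)_+]_i\le r .$$

Suppose that all nodes within distance one of $i$ are good. Then $Au'\le2r$ on $\omega_i$, so that $u'=\max(-v,Au'-2r)\le(-v)_+$ there. The middle inequality thus improves to $[u']_i\le r$.

Now suppose that all nodes within distance two of $i$ are good. On $\omega_i$ we then have $Au'\le r$ and $v\le Au\le r$. So $Au'-2r\le-v$, which means that $u'=-v$ on $\omega_i$.

This applies to every vertex of a good cell. On such a cell, therefore, $u'=-v$ and $Au'=-Av$, and (3.3) gives $R^-_{2r}v=Av$. Condition (5.1) is the same for $-\xi$ as for $\xi$, so also $R^+_{2r}R^-_r\xi=AR^-_r\xi$ on the cell. Average the two identities. □

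Let $\varepsilon=(B/n)^{1/2}$, so that $\sigma_j=\varepsilon h_j^{-d/2}$. Let $Z=(Z_c)$ be a standard normal vector indexed by the cells of level $m$, and let

$$\zeta=\sum_c\Big(\frac{f_c}{n|c|}\Big)^{1/2}Z_c\,\mathbb 1_c, \tag{5.2}$$

where $f_c\le B$ is the average of $f_o$ over $c$. Define

$$\xi_m=A_m\zeta,\qquad \xi_{j-1}=G_j\,\xi_j,\quad j=m,\dots,0.$$

We use two standard facts about a real function $F$ of $Z$ with Lipschitz constant $\ell$:

$$\operatorname{Var}F\le\ell^2,\qquad \mathbb P(F\ge\mathbb EF+t)\le\exp\big(-t^2/(2\ell^2)\big),\quad t>0. \tag{5.3}$$

See Boucheron, Lugosi and Massart (2013), Chapters 3 and 5.

**LEMMA 5.3.** *Let $\kappa=2^{d+1}$. There is a $\lambda\ge2^{d+2}\kappa$, depending only on $d$, such that for $0\le j\le m$,*

$$\mathbb E\int_c|\xi_j|\le\kappa\,\sigma_j\,|c|\qquad\text{for every cell $c$ of level }j, \tag{5.4}$$

*and $\mathbb E\|\xi_{-1}\|_1\le\kappa\varepsilon$.*

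PROOF. The mapping $Z\mapsto\zeta$ is linear and $\varepsilon$-Lipschitz into $L^2(Q)$. By Lemma 4.1, each $\xi_j$ is an odd, $\varepsilon$-Lipschitz function of $Z$ with values in $L^2(Q)$.

Let $\eta$ be any function of $Z$ with these two properties. At level $j$, the coefficient $[\eta]_i$ has mean zero and Lipschitz constant at most $\varepsilon w_i^{-1/2}\le2^{d/2}\sigma_j$. By (5.3),

$$\mathbb E|A_j\eta(x)|\le2^{d/2}\sigma_j\qquad\text{for all }x. \tag{5.5}$$

With $\eta=\zeta$ this proves (5.4) for $j=m$.

Assume (5.4) at level $j$, and drop the index $j$. Since $|\omega_i|=2^dw_i$,

$$\mathbb E\,[\,|\xi|\,]_i\le2^d\kappa\sigma,\qquad \mathbb E\,A|\xi|(x)\le2^d\kappa\sigma. \tag{5.6}$$

So the left side of (5.1) has mean at most $2^{d+1}\kappa\sigma\,w(S)\le r\,w(S)/2$. Its Lipschitz constant is at most $2\varepsilon\|\chi_S\|_2\le2\varepsilon\,w(S)^{1/2}$. If $S$ has $k$ nodes, (5.3) gives

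$$\mathbb P(S\text{ is heavy})\le\exp\Big(-\frac{r^2w(S)}{32\,\varepsilon^2}\Big)\le\exp\big(-2^{-d-5}\lambda^2k\big).$$

A connected set of $k$ nodes containing a given node is the range of a walk of $2(k-1)$ steps from that node. So there are at most $9^{dk}$ such sets. Whether a cell is good depends on at most $6^d$ nodes. Hence, for large $\lambda$, a given cell $c$ fails to be good with probability at most

$$\pi(\lambda)=6^d\sum_{k\ge1}9^{dk}\exp\big(-2^{-d-5}\lambda^2k\big)\le C\exp\big(-2^{-d-5}\lambda^2\big).$$

Whether or not $c$ is good, two applications of (4.1) give $|G\xi|\le(I+A)^2|\xi|+4r$. Let $V$ be the average of $(I+A)^2|\xi|$ over $c$. By (5.4) and (5.6), $\mathbb EV\le2^{d+2}\kappa\sigma\le r$. The Lipschitz constant of $V$ is at most $4\varepsilon|c|^{-1/2}=4\sigma\le r$. Thus $\mathbb E(V+4r)^2\le(6r)^2$.

When $c$ is good we use Lemma 5.2. The function $\eta$ in that lemma is odd and $\varepsilon$-Lipschitz, so (5.5) applies to it. When $c$ is not good we use the Cauchy–Schwarz inequality. Together,

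$$\frac1{|c|}\,\mathbb E\int_c|\xi_{j-1}|\le\big(2^{d/2}+6\lambda\,\pi(\lambda)^{1/2}\big)\,\sigma_j .$$

Fix $\lambda$ so large that $6\lambda\,\pi(\lambda)^{1/2}\le1$. This choice depends only on $d$. The right side is then at most $\kappa2^{-d/2}\sigma_j$. For $j\ge1$ this equals $\kappa\sigma_{j-1}$, and summing over subcells gives (5.4) at level $j-1$. For $j=0$ it gives the last claim. □

## 6. Estimating smooth and piecewise smooth densities

All the error bounds come from one inequality. For bounded $\varphi$, define

$$\Lambda_j(\varphi)=\inf\big\{\|A_j\varphi^+-\varphi^+\|_1+\|A_j\varphi^--\varphi^-\|_1+r_j|\Omega|\big\}.$$

The infimum is over unions $\Omega$ of cells of level $j$, and over bounded functions $\varphi^-\le\varphi\le\varphi^+$ which agree outside $\Omega$. Taking $\Omega=\emptyset$, or $\Omega=Q$ with constant $\varphi^\pm$, shows that

$$\Lambda_j(\varphi)\le\min\big(2\|A_j\varphi-\varphi\|_1,\ r_j\big). \tag{6.1}$$

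We assume that $B\le n$. Otherwise Theorems 3.2 and 3.3(a) are trivial, since the error never exceeds 2.

**LEMMA 6.1.** *Under (3.11), for every bounded $\varphi$,*

$$\mathbb E\|f^n-f_o\|_1\le2\|f_o-\varphi\|_1+\|A_m\Pi_m\varphi-\varphi\|_1+C\sum_{j=0}^m\Lambda_j(\varphi)+C\,(B/n)^{2/(d+4)} .$$

PROOF. We first replace $T$ by $\mathscr G$. Let $E$ be the union of the occupied cells of level $m'$, and let $N$ be their number. Both $TF_n$ and $\mathscr GF_n$ are densities dominating $\mathscr G(H\mathbb 1_E)$, which has mass $N/n$. The number $n-N$ is at most the number of pairs of observations sharing a cell, whose mean is at most $\frac12n^2B2^{-m'd}\le B/2$. Hence

$$\mathbb E\|TF_n-\mathscr GF_n\|_1\le B/n. \tag{6.2}$$

Next we replace the sampling noise by (5.2). Changing the sample size from $n$ to an independent Poisson variable with mean $n$ changes the cell counts of level $m$ by at most $\sqrt n$ in total, in expectation. The counts become independent Poisson variables with means $nf_c|c|$.

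A Poisson variable with mean $\theta>0$ can be coupled with a $N(\theta,\theta)$ variable at expected distance at most one. Indeed, its standardization $W$ satisfies

$$\mathbb E\,W\psi(W)=\theta^{1/2}\,\mathbb E\big[\psi(W+\theta^{-1/2})-\psi(W)\big],$$

so $|\mathbb E[\psi'(W)-W\psi(W)]|\le\frac12\theta^{-1/2}\|\psi''\|_\infty$. The solution of Stein's equation for a 1-Lipschitz test function has $\|\psi''\|_\infty\le2$; see Chen, Goldstein and Shao (2011), Lemma 2.4. So $W$ is within Wasserstein distance $\theta^{-1/2}$ of the standard normal law. Coupling the cells independently, we obtain

$$\mathbb E\|\Pi_mF_n-\Pi_mf_o-\zeta\|_1\le n^{-1/2}+2^{md}/n\le2\,n^{-2/(d+4)} .$$

Consequently,

$$\mathbb E\|A_m\Pi_mF_n-(\varphi+\xi_m)\|_1\le\|f_o-\varphi\|_1+\|A_m\Pi_m\varphi-\varphi\|_1+2\,n^{-2/(d+4)}. \tag{6.3}$$

Now we follow $\varphi+\xi_m$ through the stages. Let $R'R$ be either of the compositions in (3.5). Since $R'$ is an $L^1$ contraction,

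$$\|R'R(\varphi+\xi_j)-\varphi-R'R\xi_j\|_1\le\|R(\varphi+\xi_j)-\varphi-R\xi_j\|_1+\|R'(\varphi+R\xi_j)-\varphi-R'R\xi_j\|_1 .$$

Apply Lemma 4.2(b) to the two terms, with $\xi=\xi_j$ and $\xi=R\xi_j$. In both cases (5.4), (5.6) and (4.1) give $\mathbb E\int_c(|\xi|+A_j|\xi|)\le Cr_j|c|$ for every cell $c$ of level $j$. It follows that

$$\mathbb E\|G_j(\varphi+\xi_j)-(\varphi+\xi_{j-1})\|_1\le C\Lambda_j(\varphi).$$

The later stages are $L^1$ contractions, so these errors add. With Lemma 5.3,

$$\mathbb E\|G_0\cdots G_m(\varphi+\xi_m)-\varphi\|_1\le C\sum_{j=0}^m\Lambda_j(\varphi)+\kappa\,(B/n)^{1/2}. \tag{6.4}$$

The lemma follows from (6.2), (6.3), (6.4), the contractivity of $G_0\cdots G_m$ and the triangle inequality. □

We need the following bias bounds. Here $\operatorname{TV}$ denotes total variation on $[0,1]$.

**LEMMA 6.2.** *Let $P=A_j$ or $P=A_j\Pi_j$, and $h=h_j$. Then $\|P\varphi-\varphi\|_1\le Ch^2\|\varphi\|_{2,1}$ for $\varphi\in C^2(Q)$. For $d=1$,*

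$$\|P\varphi-\varphi\|_1\le4h\operatorname{TV}(\varphi),\qquad \|P\varphi-\varphi\|_1\le8h^2\operatorname{TV}(\varphi')+4h^2\|\varphi'\|_\infty, \tag{6.5}$$

*the second bound holding for absolutely continuous $\varphi$.*

PROOF. Let $d=1$. The value $P\varphi(x)$ is an average of $\varphi$ over points within distance $2h$ of $x$, which gives the first bound. For $x\in[h,1-h]$, the operator reproduces linear functions at $x$. The error there is thus at most $2h$ times the variation of $\varphi'$ over the points within distance $2h$ of $x$. On the two end cells the error is at most $2h\|\varphi'\|_\infty$. Integration gives the second bound.

For general $d$, $P$ is a product of univariate $L^1$ contractions $P_1,\dots,P_d$, and $P-I=\sum_lP_1\cdots P_{l-1}(P_l-I)$. Apply (6.5) on lines parallel to the axes, using $\|\varphi'\|_\infty\le\|\varphi'\|_1+\|\varphi''\|_1$ on each line. □

PROOF OF THEOREM 3.2. Let $h_*\le h\le1$ and $\varphi\in C^2(Q)$. Use the first bound in (6.1) when $h_j\le h$, and the second when $h_j>h$. Both sums are geometric, and $h_m<2h$. So Lemma 6.2 gives

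$$\|A_m\Pi_m\varphi-\varphi\|_1+\sum_j\Lambda_j(\varphi)\le C\big(h^2\|\varphi\|_{2,1}+\varepsilon h^{-d/2}\big).$$

Insert this in Lemma 6.1 and minimize over $\varphi$. The last term of that lemma is absorbed, because $K(f_o,h)\ge h^2$ and $h^2+\varepsilon h^{-d/2}\ge\varepsilon^{4/(d+4)}=(B/n)^{2/(d+4)}$. □

PROOF OF THEOREM 3.3. (a) Let $E$ be the set of endpoints of the $k$ intervals. For $t\ge h_j$ put

$$\chi(x)=\min\big\{1,\ (\operatorname{dist}(x,E)/t-1)_+\big\},\qquad \varphi^-=\chi\varphi,\qquad \varphi^+=B-\chi\,(B-\varphi). \tag{6.6}$$

Then $\varphi^-\le\varphi\le\varphi^+$, with equality at distance $2t$ or more from $E$. So we may take $|\Omega|\le Ckt$.

Consider the part of one of the intervals at distance at least $t$ from $E$. There $\varphi'$ is monotone and $|\varphi'|\le B/t$, because $\varphi$ is convex or concave with values in $[0,B]$. The variation of $\varphi$ there is at most $2B$. By the product rule, $\varphi^\pm$ are Lipschitz functions whose derivatives have supremum and total variation at most $CkB/t$. By (6.5),

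$$\Lambda_j(\varphi)\le Ck\,\big(Bh_j^2/t+r_jt\big).$$

If $r_j\le B$, the choice $t=h_j(B/r_j)^{1/2}$ gives $\Lambda_j(\varphi)\le Ckh_j(Br_j)^{1/2}$. If $r_j>B$, the same bound follows from (6.1) and the first part of (6.5), since $\operatorname{TV}(\varphi)\le CkB$. Thus

$$\sum_j\Lambda_j(\varphi)\le C\sum_j\min\big\{k(B\varepsilon)^{1/2}h_j^{3/4},\ \varepsilon h_j^{-1/2}\big\}\le Ck^{2/5}B^{1/5}\varepsilon^{4/5}=CB^{3/5}(k/n)^{2/5}.$$

Also $\|A_m\Pi_m\varphi-\varphi\|_1\le CkBn^{-3/5}$ by (6.5), and this is at most $CB(k/n)^{2/5}$ for $k\le n^{1/3}$. Now apply Lemma 6.1.

(b) Here constants may depend on $B$, $f_1$, $f_2$ and $\psi$. The assumption on $\psi$ implies that $|\{|\psi|\le t\}|\le Ct$ for all $t>0$. Take $\varphi=f_o$, and define $\varphi^\pm$ as in (6.6) with $\chi=\chi_o(\psi/t)$. The function $\chi_o$ is smooth, takes values in $[0,1]$, vanishes on $[-1,1]$ and equals one outside $[-2,2]$.

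For $h_j\le t\le1$ we have $\varphi^\pm\in C^2(Q)$ and $\|\varphi^\pm\|_{2,1}\le C/t$, and we may take $|\Omega|\le Ct$. Hence $\Lambda_j(f_o)\le C(h_j^2/t+r_jt)$.

For large $n$, all levels $j\le m$ with $h_j\le n^{-1/6}$ satisfy $h_j^2\le r_j\le1$. For these, $t=h_jr_j^{-1/2}$ gives $\Lambda_j(f_o)\le Cn^{-1/4}h_j^{1/2}$. For the other levels, $\Lambda_j(f_o)\le r_j\le Cn^{-1/2}/h_j$. The sum over all levels is $O(n^{-1/3})$. Finally, comparing $f_o$ with $\varphi^-$ for $t=h_m$ gives $\|A_m\Pi_mf_o-f_o\|_1\le Ch_m\le Cn^{-1/3}$. Apply Lemma 6.1. □

PROOF OF COROLLARY 3.1. Uniformly over $\mathscr F_s$ we have $K(f,h)=O(h^{\bar s})$. For $s<2$ this is the equivalence of the $K$-functional with the second modulus of smoothness; see Johnen and Scherer (1977). For $s\ge2$ it holds because $\mathscr F_s$ is bounded in $W^{2,1}(Q)$, in which $C^2(Q)$ is dense. The bandwidth $h=n^{-1/(2\bar s+d)}$ is at least $h_*$ when $s\ge d/(d+2)$, so Theorem 3.2 gives the upper bound.

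For $s\le2$, the class contains all densities in a small Hölder ball of order $s$ around the uniform density. Over such a ball every estimator has maximal $L^1$ risk of order at least $n^{-s/(2s+d)}$; see Birgé (1986). For $s>2$, the class contains the family (3.12) with $f_*=1$ and small $\tau$, and Theorem 3.4 applies. □

PROOF OF COROLLARY 3.2. By Theorem 3.1 of Eggermont and LaRiccia (2000), lcm is a contraction in each of the distances listed, and by our Theorem 3.1 so is $T$. Since $\operatorname{lcm}(f_o)=f_o$, we have $\|\operatorname{lcm}(f^n)-f_o\|_1\le\|f^n-f_o\|_1$. Extending $f_o$ by constants and convolving with a smooth kernel shows that $K(f_o,h)\le CBh$. Take $h=n^{-1/3}$ in Theorem 3.2, or $h=n^{-1/5}$ if $f_o\in W^{2,1}$. If $f_o\in\mathscr C_k$, take $\varphi=f_o$ in Theorem 3.3(a). □

## 7. The lower bound for contractions

The idea is that an accurate contraction must leave the mass of each observation close to where it was observed. It then inherits the noise in the local counts.

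PROOF OF THEOREM 3.4. Let $\rho$ be the maximal risk. Averaging over permutations of the sample preserves (3.10) and does not increase $\rho$, so we may assume that $\hat f$ is symmetric. Regard $Q$ as a torus and put $x^*=x+(\frac12,\dots,\frac12)$. Then $e_l(x^*)=-e_l(x)$. Define

$$D(x,y)=\frac n2\,\big\{\hat f(y;x,X_2,\dots,X_n)-\hat f(y;x^*,X_2,\dots,X_n)\big\}.$$

By (3.10), $\int|D(x,y)|\,dy\le1$.

The function $b_l(\theta)=\mathbb E_\theta\int(\hat f-f_\theta)\,e_l$ is a polynomial in $\theta$, and

$$\frac{\partial b_l}{\partial\theta_l}=\mathbb E_\theta\iint e_l(x)\,D(x,y)\,e_l(y)\,dy\,dx-\frac12 .$$

Since $|b_l|\le\rho$, the average of this derivative over $[-\tau,\tau]^{2d}$ is at least $-\rho/\tau$. Sum over $l$ and divide by $d$. With $\delta=2\rho/\tau$, we find a $\theta$, fixed from now on, such that

$$\mathbb E\iint D\,\gamma\ge1-\delta,\qquad \gamma(x,y)=\frac1d\sum_{l=1}^d\cos2\pi(x_l-y_l). \tag{7.1}$$

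In particular, $\mathbb E\iint|D|\ge1-\delta$ and $\mathbb E\iint(|D|-D\gamma)\le\delta$.

Let $q$ be the smallest even integer with $q\ge n^{1/(d+4)}$. Divide the torus into cubes of side $1/q$. They form $M=q^d/2$ pairs $P=\{c,c^*\}$. Put

$$s_P=\mathbb 1_c-\mathbb 1_{c^*},\qquad s(x,y)=\sum_Ps_P(x)\,s_P(y).$$

Let $\tilde s$ be the average of $s$ over all translations of the grid. A randomly translated grid separates $x$ from $y$ with probability at most $q\sum_l|x_l-y_l|$, with distances taken on the circle. Since $1-\cos2\pi z\ge8z^2$ for $|z|\le\frac12$,

$$1-\tilde s\le2q\sum_l|x_l-y_l|\le qd\,(1-\gamma)^{1/2}.$$

Replacing $x$ by $x^*$ gives $1+\tilde s\le qd\,(1+\gamma)^{1/2}$. Hence

$$|D|-D\tilde s\le qd\,|D|^{1/2}\big(|D|-D\gamma\big)^{1/2}.$$

By (7.1) and the Cauchy–Schwarz inequality, $\mathbb E\iint D\tilde s\ge1-\beta$, where $\beta=\delta+qd\sqrt\delta$. So we may fix a translation for which

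$$\mathbb E\int\big(1-Y(x)\big)\,dx\le\beta,\qquad Y(x)=\int D(x,y)\,s(x,y)\,dy\in[-1,1]. \tag{7.2}$$

Generate the sample as follows. Each observation is *marked* with probability $\alpha$, and is then uniform. Otherwise it is drawn from $(f_\theta-\alpha)/(1-\alpha)$. For a pair $P$, let

$$S_P=\sum_{i\text{ marked}}s_P(X_i),\qquad V_P=n\int(\hat f-f_\theta)\,s_P .$$

Condition on the marks, on the unordered pairs $\{X_i,X_i^*\}$ of the marked observations in $P$, and on all other observations. What remains random are the signs $s_P(X_i)$ of the marked observations in $P$, and these are independent and symmetric.

When the $i$th sign changes from $-1$ to $1$, the difference $S_P-V_P$ changes by $2(1-Y_i)$. Here $Y_i$ is $Y(X_i)$, computed with the other $n-1$ observations. By the Efron–Stein inequality, the conditional variance $v_P$ of $S_P-V_P$ is at most the conditional mean of $\sum_i(1-Y_i)^2\le2\sum_i(1-Y_i)$, the sums being over the marked observations in $P$. By (7.2),

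$$\sum_P\mathbb E\,v_P\le2\alpha n\beta .$$

Conditionally, $S_P$ is symmetric, so subtracting a constant from it does not lower its mean absolute value. Therefore $\mathbb E|V_P|\ge\mathbb E|S_P|-\mathbb E\,v_P^{1/2}$.

Unconditionally, $\mathbb ES_P^2=\nu$, where $\nu=\alpha n/M$, and $\nu\ge1$ for $n\ge n_o$. Then $\mathbb ES_P^4\le\nu+3\nu^2\le4\nu^2$, and Hölder's inequality gives $\mathbb E|S_P|\ge\frac12\nu^{1/2}$. Summing over the pairs,

$$n\rho\ \ge\ \sum_P\mathbb E|V_P|\ \ge\ (\alpha nM)^{1/2}\Big(\frac12-\sqrt{2\beta}\Big).$$

If $\beta\le1/32$, this gives $\rho\ge\frac14(\alpha M/n)^{1/2}\ge c\,n^{-2/(d+4)}$. If $\beta>1/32$, then $\delta\ge c\,q^{-2}$, and again $\rho=\tau\delta/2\ge c\,n^{-2/(d+4)}$. □

## REFERENCES

ACHARYA, J., DIAKONIKOLAS, I., LI, J. and SCHMIDT, L. (2017). Sample-optimal density estimation in nearly-linear time. In *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms* 1278–1289.

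BIRGÉ, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

BREZIS, H. and STRAUSS, W. A. (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* **25** 565–590.

CAMBANIS, S., SIMONS, G. and STOUT, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. Verw. Gebiete* **36** 285–294.

CHAKRABORTY, A., LUO, Y. and BARBER, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

CHAN, S.-O., DIAKONIKOLAS, I., SERVEDIO, R. A. and SUN, X. (2014). Efficient density estimation via piecewise polynomial approximation. In *Proc. 46th ACM Symposium on Theory of Computing* 604–613.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

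CRANDALL, M. G. and TARTAR, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78** 385–390.

DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 31–44. Kluwer, Dordrecht.

DEVROYE, L. and LUGOSI, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Ann. Statist.* **25** 2626–2637.

DEVROYE, L. and PENROD, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

DUVAL, C. and SCHMISSER, É. (2024). Adaptation to inhomogeneous smoothness for densities with irregularities. arXiv:2407.10673.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2000). Maximum likelihood estimation of smooth monotone and unimodal densities. *Ann. Statist.* **28** 922–947.

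FOUGÈRES, A.-L. (1997). Estimation de densités unimodales. *Canad. J. Statist.* **25** 375–387.

GOLDENSHLUGER, A. and LEPSKI, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

GRENANDER, U. (1956). On the theory of mortality measurement II. *Skand. Aktuarietidskr.* **39** 125–153.

GROENEBOOM, P., HOOGHIEMSTRA, G. and LOPUHAÄ, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* **27** 1316–1347.

HARTEN, A., HYMAN, J. M. and LAX, P. D. (1976). On finite-difference approximations and entropy conditions for shocks. *Comm. Pure Appl. Math.* **29** 297–322.

JOHNEN, H. and SCHERER, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. *Lecture Notes in Math.* **571** 119–140. Springer, Berlin.

LEPSKI, O. V., MAMMEN, E. and SPOKOINY, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

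LEVINE, L. and PERES, Y. (2009). Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* **30** 1–27.

LORENTZ, G. G. (1953). An inequality for rearrangements. *Amer. Math. Monthly* **60** 176–179.

LOVÁSZ, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art* 235–257. Springer, Berlin.

YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* **13** 646–677.
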